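\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ss}{\mathcal{S}}

\title{First-Order Rewritability over Joinless Linear Rules with Transitivity:
Decidable for Unions of Trees, Undecidable with One Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order rewritability of Boolean queries over ontologies made of
transitivity assertions and joinless linear rules (no constants, no repeated
variable in a body). Databases may use all predicates. Backward rewriting over
such ontologies can simulate lossy counter machines \cite{fgm}. We show that
rewritability is nevertheless decidable for unions of tree-shaped conjunctive
queries, in any arity, and that a single transitive fact witnesses every
failure. The problem becomes undecidable if one disjunct may be a triangle.
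\end{abstract}

\section{The problem}

By \cite{bbmr}, linear rules with transitivity admit Datalog rewritings if the
query is atomic or the rules satisfy a safety condition. Feier, Gogacz and
Murlak \cite{fgm} observe that in general backward rewriting can run a lossy
counter machine, and derive an Ackermannian lower bound for entailment. We ask
whether one can decide that \emph{finitely many rewritings suffice}.

Lossy machines have two finiteness problems: termination is decidable, and
boundedness is not \cite{mayr,sch}. Our question looks like boundedness. We will
see that it behaves like termination for trees, and like boundedness in the
presence of a cycle.

An \emph{ontology} $\T$ is a finite set of transitivity assertions for binary
predicates and of rules $R(\bar x)\to\exists\bar z\,\varphi$. Here $\varphi$ is
a conjunction of atoms, there are no constants, and the variables $\bar x$ are
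pairwise distinct. Arities are positive. A \emph{query} $Q$ is a finite union of
Boolean conjunctive queries without constants, and we identify each disjunct
with a set of facts. A \emph{tree} is a finite set of facts whose incidence
multigraph is a tree. This graph has one edge between a fact and an element for
each occurrence of the element in the fact. The rules of \cite{fgm} have the
above form, and its queries are trees.

Call an instance $D$ \emph{bad} if $D,\T\models Q$, and \emph{good} otherwise.
The pair $(\T,Q)$ is \emph{rewritable} if some first-order sentence holds in
exactly the bad databases (finite instances) over the predicates of $\T$ and
$Q$. Badness is preserved by homomorphisms, so by Rossman's theorem
\cite{rossman} the sentence can then be taken to be a union of conjunctive
queries.

Let $a(x,y)$ be a fact of a tree $D$, with $a$ transitive. For fresh $u,v$ put
\[
D^\circ=(D\setminus\{a(x,y)\})\cup\{a(x,u),\,a(u,u),\,a(v,v),\,a(v,y)\}.
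\]
We call the fact a \emph{bottleneck} if $D$ is bad and $D^\circ$ is good.

\begin{theorem}\label{thm:up}
Let $\T$ be an ontology and $Q$ a union of trees. If no tree has a bottleneck,
then $(\T,Q)$ is rewritable. Otherwise it is not rewritable, and its data
complexity is \textsc{LogSpace}-hard. It is decidable which case holds.
Entailment of unions of trees reduces to this decision problem in polynomial
time.
\end{theorem}

\begin{theorem}\label{thm:low}
Rewritability is undecidable for unions of directed paths and one directed
triangle. This holds even if all predicates are binary and transitive and all
rules have the form $c(x,y)\to\exists z\; a(x,z)\wedge b(z,y)$.
\end{theorem}

The decision procedure relies on the following strong form of finite
controllability.

\begin{theorem}\label{thm:H}
Let $\T$ be an ontology and $Q$ a union of trees. There is a finite model $H$ of
$\T$ such that a database is good iff it maps homomorphically to $H$.
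\end{theorem}

Rewritability is known to be decidable for atomic queries in Horn description
logics \cite{blw}, for frontier-guarded rules \cite{bblp}, and for unions of
conjunctive two-way regular path queries \cite{bfr}. None of these settings lets
a pair derived by transitivity create an element attached to both of its ends.
It is also decidable for constraint satisfaction problems with a given template
\cite{llt}, which is applied to ontologies in \cite{bclw}. We cannot take that
route, because our proof of Theorem~\ref{thm:H} does not compute $H$.

\section{Backward rewriting}

Until Section~\ref{sec:low}, $Q$ is a union of trees. If identifying elements of
a tree creates two copies of a unary fact, we keep them as separate facts. A
binary fact is \emph{inner} if each of its ends occurs in another fact.

\paragraph{The chase.}
For the proofs we replace $\T$ by an equivalent saturated ontology. We add every
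entailed rule $R(\bar x)\to\psi$ where $\psi$ is an atom over $\bar x$. One
application of such a rule yields a \emph{direct consequence}. We also extend
each head by all atoms over the variables of the rule that follow from its body,
its head and $\T$.

A \emph{link path} in $J$ for a transitive fact $b(x,y)$ is a nonempty $b$-path
from $x$ to $y$ whose edges are direct consequences of facts of $J$. Let $J^+$
consist of the direct consequences of the facts of $J$ and of the transitive
facts that have link paths. The chase of $D$ is the union of $I_0=D^+$ and
$I_t=(I_{t-1}\cup F_t)^+$ for $t\ge1$. Here $F_t$ is the image of a rule head
for a fairly chosen trigger in $I_{t-1}$. Its fresh elements are \emph{born at
time} $t$, and the elements of $D$ are born at time $0$.

\begin{itemize}
\item[(P1)] Each transitive fact of $J^+$ has a link path. Each other fact of
$J^+$ is a direct consequence of a fact of $J$, or comes from a transitive fact
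of $J^+$ by a rule $b(u,v)\to\psi$ with both $u$ and $v$ in $\psi$.
\item[(P2)] Suppose that a link path at stage $t\ge1$ has a node born at $t$,
and that all its internal nodes are born at $t$. Then the fact joining its ends
is in $F_t$.
\item[(P3)] A fact of $I_t$ with no element born at $t\ge1$ is in $I_{t-1}$.
\end{itemize}

For (P1), if $\psi$ omits $u$ or $v$, apply the rule to the last or the first
link. If $\psi$ is transitive and contains both, apply it to every link. Thus
$J^+$ is closed under transitivity and direct consequences, and the chase is a
universal model. By saturation, $F_t$ is closed under direct consequences too.
So the path in (P2) lies in $F_t$ and lifts to the head, which contains its
shortcut. For (P3), a fact of $F_t$ without fresh elements is a direct
consequence of the trigger. Now cut link paths at their old nodes and use (P2)
and (P1).

\paragraph{Steps and moves.}
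A \emph{step} transforms a tree in one of two ways.
\begin{itemize}
\item A \emph{split} replaces a transitive fact $a(x,y)$ by two halves
$a(x,w)$ and $a(w,y)$, with $w$ fresh.
\item A \emph{merge} takes a rule $\beta\to\exists\bar z\,\varphi$, a nonempty
set $K$ of facts, and a homomorphism $g\colon K\to\varphi$. For
$Z=g^{-1}(\bar z)$, all facts containing an element of $Z$ must be in $K$, and
$K$ must be connected through elements of $Z$. We replace $K$ by a fresh copy of
$\beta$ and identify each element $v\notin Z$ of $K$ with the copy of $g(v)$.
The elements of $Z$ are \emph{eliminated}.
\end{itemize}
In both cases the result is a tree that entails the original one. The halves are
\emph{children} of the split fact, and the copy of $\beta$ is a child of every
fact of $K$. An untouched fact is its own child. This defines descendants and
ancestors.

A \emph{move} splits zero or more inner facts, once each, and then performs a
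merge whose set $K$ contains exactly one half of each split fact. We allow
$Z=\emptyset$ only if $K$ is a single non-transitive fact. Merges are the piece
unifications of \cite{klmt}. Link paths and moves resemble the internal and
external rewritings of \cite{bbmr}.

\begin{lemma}\label{lem:lazy}
Let $\Ss$ be a set of trees such that the result of each move from a member of
$\Ss$ has a subtree in $\Ss$. If some member maps to the chase of $D$, then some
member maps to $D^+$, sending its non-transitive facts to direct consequences of
facts of $D$.
\end{lemma}

\begin{proof}
Choose $A\in\Ss$ and a homomorphism $h$ to the chase. Minimize first the
multiset of positive birth times of the $h(v)$, in the multiset order, and then
the number of non-transitive facts. Passing to a subtree does not increase this
weight. By (P3), we can consider each image fact at the stage when its last
element is born. No non-transitive fact falls under the second alternative of
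(P1), since a move would make it transitive without adding elements. So it
suffices to show that the largest birth time $t$ is $0$.

Suppose that $h(z)$ is born at $t>0$. We explore $A$ outwards from $Z=\{z\}$,
examining each fact at an element of $Z$. If its image is in $F_t$, we put the
fact into $K$, and we put into $Z$ its elements whose images are born at $t$.

Otherwise the fact is transitive, say $b(z',y)$ with $z'\in Z$; the other
orientation is symmetric. By (P2), its link path has an internal node born
before $t$. If $f$ is the first such node, then $b(h(z'),f)\in F_t$ and
$b(f,h(y))\in I_t$. The element $z'$ occurs in another fact, as otherwise
resetting $h(z')=f$ would lower the weight. If $y$ occurs in no other fact, we
reset $h(y)=f$ and put the fact into $K$. If it does, we split the fact, send
the new element to $f$, and put the half at $z'$ into $K$.

Each element outside $Z$ occurs at most once in $K$, so the map $K\to F_t$ lifts
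to the rule head. We obtain a move, and we send the new fact to the trigger. The
set $Z$ disappears, and all new or reset images are born before $t$. This
contradicts minimality.
\end{proof}

Apply the lemma to all trees obtainable from disjuncts of $Q$ by steps. Then
split along link paths and undo direct consequences by merges. This gives:
\begin{equation}\label{witness}
\begin{minipage}{0.85\textwidth}
a database is bad iff some tree obtained by steps from a disjunct of $Q$ maps
to it.
\end{minipage}
\end{equation}
In particular, a bad database has a bad connected component.

\paragraph{Lossiness.}
In \cite{fgm}, losses are a side effect of the encoding. In fact, every ontology
is lossy. Call a map from the elements of a tree to a model of $\T$ \emph{weak}
if each fact is \emph{true} under it or is \emph{collapsed}, meaning that all
its arguments have the same image.

\begin{lemma}\label{lem:lossy}
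Let $A'$ be obtained from $A$ by steps, and let $f'$ be a weak map on $A'$. There
is a weak map on $A$ that agrees with $f'$ on the elements that are never
eliminated, and that makes true every fact with a true descendant.
\end{lemma}

\begin{proof}
It suffices to treat one step. In a split, if both halves are collapsed, then so
is the whole fact. Otherwise one half is true and the other is true or
collapsed, so the whole fact is true. In a merge, if $\beta$ is true, send $Z$
to witnesses for the rule. Otherwise $\beta$ is collapsed to a point, and we send
$Z$ to that point.
\end{proof}

To \emph{contract} a fact is to identify its arguments and delete it.

\begin{lemma}\label{lem:wqo}
Fix $k$ and a finite signature. Rooted trees with at most $k$ marked facts are
well-quasi-ordered by contraction of unmarked facts.
\end{lemma}

\begin{proof}
These trees are generated from the one-point tree by finitely many operations.
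One operation, written $\oplus$, glues two trees at their roots. The others join
the roots of several trees to a fresh root by a new fact, marked or not. By
Higman's theorem \cite{higman}, terms over a finite signature are
well-quasi-ordered by repeatedly replacing subterms $o(t_1,\dots,t_n)$ with some
$t_i$. Such a replacement contracts facts. Between two trees with equally many
marks, no marked fact is contracted.
\end{proof}

\section{One finite countermodel}

We prove Theorem~\ref{thm:H}. Let $k$ bound the number of facts in a disjunct of
$Q$. Let $\mathcal G$ be the set of trees with at most $k$ marks that are bad
and stay bad after contracting any set of unmarked facts.

Every bad tree $A$ has a marking in $\mathcal G$. Indeed, take a disjunct and a
homomorphism $A'\to A$ as in \eqref{witness}, and mark the image of one
descendant of each fact of the disjunct. A homomorphism from a contraction of
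$A$ to a model gives a weak map on $A'$. Lemma~\ref{lem:lossy} turns it into a
match of the disjunct.

The next argument is that of \cite{ehr}. For a rooted tree $A$ with at most $k$
marks, let $U(A)$ be the set of such trees $B$ with
$A\oplus B\notin\mathcal G$. This set is upward closed and monotone in $A$. If
there were infinitely many sets $U(A)$, Lemma~\ref{lem:wqo} would give an
infinite strictly increasing chain of them. A well-quasi-order has no such
chain. For an unmarked $A$, the set $\{B: A\oplus B\text{ is bad}\}$ is
determined by the sets $U$ of the markings of $A$. So there are finitely many
sets of this form too, which is the definition of a \emph{regular} family of
trees in \cite{eptt}.

By \cite[Theorem 4.3]{eptt}, for each regular family of trees there is a finite
structure $H$ such that a structure maps to $H$ iff no member of the family maps
to it. By compactness this covers infinite structures as well. Take such an $H$
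for the bad trees, and assume that it is a core.

No bad tree maps to $H$, so $H$ is good by \eqref{witness}. Its chase $I$ is
then a model of $\T$ in which $Q$ fails. Hence no bad tree maps to $I$, and $I$
maps to $H$. Being a core, $H$ is a retract of $I$. Retracts preserve linear
rules and transitivity, so $H$ is a model of $\T$. \qed

\medskip
It follows that badness is decidable: run the chase and, in parallel, search for
a finite countermodel.

\section{Proof of the upper bound}

We prove Theorem~\ref{thm:up}. First, assume that $a(x,y)$ is a bottleneck in
$D$. Take an undirected graph with vertices $s,t$, written as a symmetric
relation $a$. Replace $a(x,y)$ by this graph and the facts $a(x,s)$ and
$a(t,y)$. If $s$ and $t$ are connected, the result entails $D$ and is bad.
Otherwise it maps to $D^\circ$ and is good. This is a first-order reduction from
undirected connectivity, which is \textsc{LogSpace}-hard and not first-order
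definable.

Second, assume that there is no bottleneck. Let $N$ exceed the number of
elements of $H$. To \emph{cut} a transitive fact $a(x,y)$ of a tree $D$ is to
replace it by two fresh $a$-paths of length $N$, one leaving $x$ and one
entering $y$. If the result maps to $H$, then each path has two fresh nodes with
the same image, so by transitivity $D^\circ$ maps to $H$. Hence
\begin{equation}\label{cut}
\text{cutting a fact of a bad tree leaves a bad component.}
\end{equation}

Let $x$ be an element of a fact $\gamma$ that also occurs in another fact. To
\emph{prune} at $x$ is to delete all facts that $x$ separates from $\gamma$.
Note that an element left in two or more facts has lost none of its facts. A bad
tree is \emph{reduced} if none of its prunings is bad. Draw an edge from a
reduced tree to each reduced tree obtained from it by one move and zero or more
prunings. Let $\Ss$ be the set of trees reachable, up to isomorphism, from the
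reduced trees obtained by repeatedly pruning disjuncts of $Q$.

Suppose that $\Ss$ is finite. For a bad database $D$, Lemma~\ref{lem:lazy} gives
a match of some $A\in\Ss$ in $D^+$. Cut, one at a time, the facts of $A$ whose
link paths have at least $N$ links. Each time, match the two new paths with the
first and the last $N$ links, and keep a bad component. The final tree is bad
and is entailed by at most $2N|A|$ facts of $D$. So every bad database has a bad
subset of bounded size, and $(\T,Q)$ is rewritable.

It remains to exclude an infinite $\Ss$. In that case K\"onig's lemma gives a
path $A_0,A_1,\dots$ of pairwise non-isomorphic reduced trees. We will show that
one of them is not reduced.

\paragraph{A thread.}
We describe a move in terms of the facts present before it. A split fact counts
as a member of $K$ and is called \emph{kept}. We identify it with its remaining
half, so one of its ends is eliminated and replaced by an element of the new
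fact. The other members of $K$ are \emph{consumed}. Each move creates one new
fact, and we choose a youngest member of $K$ as its \emph{father}.

Once a fact $\gamma$ has been kept, its replaced end always lies in a younger
fact or in no other fact. Both moves and prunings preserve this. If that end is
eliminated again, then $\gamma$ is not the youngest in $K$, or it is not inner
and is consumed. So each fact is a father at most three times.

Call a fact \emph{special} if it is kept in some move in which it is the father.
Other facts are fathers at most once. The trees $A_i$ have unbounded size, and a
move increases the size only if it keeps all of $K$. So there are infinitely
many special facts, and the forest that fatherhood induces on them is finitely
branching with finitely many roots. Hence some branch of the fatherhood forest
contains infinitely many special facts. Let $\alpha_i$ be the latest fact of
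this branch created by time $i$. Then $\alpha_i\in A_i$, and $\alpha_{i+1}$ is a
child of $\alpha_i$. Moreover, $\alpha_i$ is transitive and inner for infinitely
many $i$.

\paragraph{Its cone.}
Let $C_i$ be the set of facts of $A_i$ that are ancestors of some $\alpha_j$
with $j\geq i$. They are then ancestors of $\alpha_j$ for all large $j$.

Call a set of facts \emph{solid} if it is connected and no element shared by two
of its facts occurs in a fact outside it. A set that is solid after a pruning
was solid before it. The parents of a solid set under a step also form a solid
set. For a split this is immediate. For a merge, if $\beta$ is not in the set,
then the shared elements of the set are untouched. If it is, then $\beta$ is
replaced by the connected set $K$, and each shared element is in $Z$ or was
shared after the merge. Singletons are solid, so each $C_i$ is solid.

A \emph{port} of $C_i$ is an element that occurs both in $C_i$ and in
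$A_i\setminus C_i$. By solidity, it lies in exactly one fact of $C_i$. Let
$\beta$ be the fact created by the move from $A_i$.
\begin{itemize}
\item If $\beta\notin C_{i+1}$, then by solidity at most one fact of $C_i$ is in
$K$. That fact is kept, and its eliminated end was a port. So $C_{i+1}$ is a
copy of $C_i$.
\item If $\beta\in C_{i+1}$, then $K\subseteq C_i$. Consider a kept fact that is
not in $C_{i+1}$. Since it is inner and $C_{i+1}$ is connected, its surviving
end is a port of $C_i$. If we consume all such facts instead of keeping them, the
move turns $C_i$ into $C_{i+1}$ and eliminates no port.
\end{itemize}
In both cases $C_{i+1}$ is obtained from $C_i$ by zero or more steps, with the
same ancestor relation as before. Each port of $C_{i+1}$ is the image of a port
of $C_i$. After dropping a prefix of the path, the number $r$ of ports is
constant, and we name the ports consistently.

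Every infinite set of times contains an $i$ with the following property:
\begin{equation}\label{regen}
\begin{minipage}{0.85\textwidth}
for each weak map on $C_i$ that makes $\alpha_i$ true, there is a homomorphism
from $C_i$ to the same model that agrees with it on the ports.
\end{minipage}
\end{equation}
Indeed, thin out the set so that $\alpha_j$ descends from all of $C_i$ whenever
$i<j$. Mark $\alpha_i$, and name the ports by marked unary facts.
Lemma~\ref{lem:wqo} gives $i<j$ and a contraction of $C_j$ onto $C_i$ that
respects the ports and sends $\alpha_j$ to $\alpha_i$. A weak map as in
\eqref{regen} thus yields a weak map on $C_j$ that makes $\alpha_j$ true. Now
apply Lemma~\ref{lem:lossy}.

\medskip
Case 1: Infinitely often, $\alpha_i$ is transitive and inner and has an end $y$
with no port at or beyond $y$. Take such an $i$ satisfying \eqref{regen}, and
prune at $y$, keeping $\alpha_i$. All deleted facts are in $C_i$. A homomorphism
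from the pruned tree to a model extends to a weak map, by sending the deleted
elements to the image of $y$. Replace its restriction to $C_i$ using
\eqref{regen}. We get a homomorphism from $A_i$. So the pruned tree is bad, a
contradiction.

\medskip
Case 2: We have $r\ge2$, and for some port $p$ the fact of $C_i$ at $p$ is
infinitely often transitive and different from $\alpha_i$. Take such an $i$
satisfying \eqref{regen}. By symmetry let this fact be $a(p,y)$, and let $q$ be
another port.

Let $f$ be a homomorphism from $C_i$ to a model. Changing its value at $p$ to
$f(y)$ collapses $a(p,y)$ and keeps all other facts true. By \eqref{regen},
there is a homomorphism $f'$ from $C_i$ such that $a(f(p),f'(p))$ holds and
$f'=f$ on the other ports. Repeating this $N$ times gives an $a$-path of length
$N$ from $f(p)$, followed by a match of $C_i$ with the other ports unchanged.

Now cut $a(p,y)$ in $A_i$. By the previous paragraph, the component containing
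$p$ is entailed by $A_i$ pruned at $q$. The component containing $y$ is entailed
by $A_i$ pruned at $p$. Both prunings are taken so as to keep $C_i$. By
\eqref{cut}, one of them is bad, a contradiction.

\medskip
Case 3: Neither case holds. As Case 1 fails, $r\ge2$. As Case 2 fails, from some
time on the fact $\ell_i$ of $C_i$ at any given port is non-transitive or equals
$\alpha_i$.

While $\ell_i\ne\alpha_i$, the only child of $\ell_i$ is $\ell_{i+1}$. Since
$\ell_i$ is an ancestor of some $\alpha_j$, eventually $\ell_i=\alpha_i$. This
equality persists. That is clear if $\alpha_i$ has one child in $C_{i+1}$. If it
has two, then the port is its surviving end, so $\ell_{i+1}$ is the kept fact.
That fact is transitive, and so it equals $\alpha_{i+1}$.

Thus eventually all ports lie in $\alpha_i$. At a later time when $\alpha_i$ is
transitive, both its ends are ports. They are still ports when it becomes the
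father of the next fact on the branch. In that move $K\subseteq C_i$, so no port
is eliminated. But a move involving a transitive fact eliminates one of its
ends. This contradiction shows that $\Ss$ is finite.

\paragraph{The algorithm.}
Since badness is decidable, we can search for a bottleneck. In parallel, we
search for a union $Q'$ of conjunctive queries with three properties:
\begin{itemize}
\item every disjunct of $Q'$ is bad;
\item every disjunct of $Q$ satisfies $Q'$;
\item if a database satisfies $Q'$ after one application of a rule or of
transitivity, then it satisfied $Q'$ before.
\end{itemize}
These hold iff $Q'$ is a rewriting. The third is decidable, because a
counterexample needs only the facts of one match and one trigger. Exactly one of
the two searches succeeds.

Finally, we reduce entailment to rewritability. Given $D,\T,Q$, add the disjunct
$B(x)\wedge t(x,y)\wedge E(y)$ over fresh predicates, with $t$ transitive. For
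each predicate $R$, add a rule with body $R(\bar x)$ whose head is an
existentially quantified copy of $D$. If $D$ was bad, then every nonempty
database is now bad, and the pair is rewritable. If $D$ was good, then over
$\{B,t,E\}$ the query expresses reachability, and the pair is not rewritable.
\qed

\medskip
In particular, the lower bound of \cite{fgm} carries over to rewritability.

\section{Proof of the lower bound}\label{sec:low}

The argument above pumps a transitive fact at the border of a computation. A
computation on a cycle has no border, and we use this to prove
Theorem~\ref{thm:low}. We detect unconsumed tokens by parity, as in \cite{fgm}.
We restart the machine with more space after each overflow, as in the known
proofs for lossy boundedness \cite{mayr,sch}.

Let $M$ be a deterministic machine with $d$ counters, started at instruction
$q_0$ with all counters zero. Its instructions are increments, tests (branch on
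zero, otherwise decrement) and halting. By adding a step counter, we may assume
that $M$ halts iff its counters stay bounded.

The tape is a sequence of cells, each holding a vector $v\in\{0,1\}^d$. The value
of counter $i$ is the number of cells with $v_i=1$. One pass over the tape
executes one instruction. The states of a pass are $q$ (instruction $q$ is
pending), $\bar q$ (done, and $q$ is next), $\mathsf{reset}$ and
$\mathsf{grow}$.

The function $\mathrm{step}(s,v)$ returns a new state and a new vector. A pending
increment of counter $i$ changes $v_i=0$ to $1$, and a pending test changes
$v_i=1$ to $0$. In both cases the state becomes $\bar q$ for the appropriate next
instruction $q$. We put
$\mathrm{step}(\mathsf{reset},v)=(\mathsf{reset},\vec0)$, and
$\mathrm{step}(s,v)=(s,v)$ in all other cases.

At the end of a pass we apply the function $\mathrm{next}$. It sends $\bar q$ to
$q$, a pending test to its zero branch, a pending increment to $\mathsf{grow}$,
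and $\mathsf{reset}$ to $q_0$. It fixes the remaining states.

The predicates, also called letters, are the tuples $(o,\kappa,f,s,v)$. They
consist of an owner $o\in\{X,Y\}$, a class $\kappa\in\{0,1,\#\}$, a flag
$f\in\{0,1\}$, a state and a vector. All of them are transitive. Take letters
$a,b$ with \emph{different owners and different classes}. Let $f'=1$ if $f_b=1$
and $\kappa_a=\#$, and let $f'=0$ otherwise. We add the rule
$c(x,y)\to\exists z\;a(x,z)\wedge b(z,y)$ for
\begin{align}
c&=(Y,\kappa_b,f',s_b,v_b) &&\text{if } o_a=Y,\label{copy}\\
c&=(X,\#,0,\mathrm{next}(s_a),\vec0) &&\text{if } o_a=X,\ \kappa_b=\#,\label{end}\\
c&=(X,\kappa_b,f',\mathrm{step}(s_a,v_b))
  &&\text{if } o_a=X,\ \kappa_b\neq\#,\ s_a\ne\mathsf{grow},\label{cell}\\
c&=(X,1-\kappa_b,1,\mathsf{reset},\vec0)
  &&\text{if } o_a=X,\ \kappa_a=\#,\ s_a=\mathsf{grow},\ f_b=1.\label{grow}
\end{align}
Read backwards, the ontology rewrites words and circular words by
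$ab\Rightarrow c$ and $a\Rightarrow aa$. Duplicating $a$ or $b$ beforehand lets
it survive a rule application. Let
\[
x_1=(X,0,1,q_0,\vec0),\quad x_2=(X,1,0,q_0,\vec0),\quad x_3=(X,\#,0,q_0,\vec0),
\]
and let $y_1$ be $x_1$ with owner $Y$. The query $Q$ is the union of the directed
triangle labelled $y_1x_2x_3$ and, for each letter $a$, the directed path
labelled $a^5$.

A \emph{configuration} is a circular word derivable from $y_1x_2x_3$. Let $L_a$
be the set of words derivable from words with a factor $a^5$. A database is bad
iff it has a closed walk labelled by a configuration, or a walk labelled by a
word in some $L_a$. Soundness is clear. For completeness, undo an ordinary chase
one application at a time. A walk passes through the newest element by reading
$ab$, which we replace by $c$. If it starts or ends there, we first extend it by
one edge. An edge added by transitivity is replaced by two edges.

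\begin{lemma}\label{lem:five}
Every word in $L_a$ has the factor $aa$, and has a factor of length at most $6$
that belongs to $L_a$.
\end{lemma}

\begin{proof}
Along a derivation we follow a factor $za^jz'\in L_a$, starting with $z=z'=a$
and $j=3$. If $z$ or $z'$ is duplicated, we follow its inner copy. If it takes
part in a rule, we follow the result. The factor stays in $L_a$, since $L_a$ is
closed under adding letters at both ends.

The result of a rule has the owner of its left argument. So $z'$ always has the
owner of $a$, and no rule applies to $az'$ or to $aa$. The result has class $\#$
iff its right argument does. So $z$ has class $\#$ iff $a$ does.

If a rule applies to $za$, their classes differ, so neither is $\#$. The new $z$
therefore has the class of $a$ and flag $0$. Every later rule with right argument
$z$ preserves both properties. Hence a rule applies to $za$ at most once, and
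always $j\ge2$. If $j\ge5$, take $a^5$ as the short factor.
\end{proof}

First, assume that $M$ does not halt. We maintain a queue, initially
$x_1x_2x_3$. It is written around the circle with its first letter owned by $Y$.
To process that letter, we replace the second letter by its copy using
\eqref{copy}. Then we replace the first letter by its updated version using
\eqref{end} or \eqref{cell}. The left argument survives in both applications.
When the last letter has state $\mathsf{grow}$, we instead apply \eqref{grow}
and let both arguments survive.

Neighbours on the circle always have different classes, and the cell after $\#$
always has flag $1$. So this process never blocks. It simulates $M$ until an
increment finds no free cell. Then it adds a cell, clears the tape and restarts.

We obtain arbitrarily long configurations without equal neighbours. Each is a bad
cycle. Its proper subsets have no closed walks and no walks labelled $aa$, so
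they are good by Lemma~\ref{lem:five}. Hence $(\T,Q)$ is not rewritable.

Second, assume that $M$ halts. Choose $S\ge3$ so that all counter values are at
most $S-1$. We must now account for all derivations from $y_1x_2x_3$, including
the unintended ones. Fix one, and let $x_4,x_5,\dots$ be the letters produced by
\eqref{end}--\eqref{grow}, in order. Give the index $m$ to $x_m$, to its
duplicates, and to the $Y$-letters copied from them. The index of $y_1$ is $1$.

By induction, a configuration is a block of $Y$-letters followed by a block of
$X$-letters, with nondecreasing indices. If a block is empty, only duplications
remain possible. Otherwise the last letter is the newest $x_n$. The class
condition in \eqref{copy} ensures that each index is copied at most once.

The letter $x_{n+1}$ is computed from $x_n$ and a copy of some $x_m$. We say that
this application \emph{reads} $x_m$. Let $W$ be $x_1x_2x_3$ initially. After this
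application, let $W$ be $x_m\dots x_{n+1}$ if the rule is \eqref{grow}, and
$x_{m+1}\dots x_{n+1}$ otherwise.

The indices read never decrease. After \eqref{end} or \eqref{cell} the next one
is strictly larger, because $x_{n+1}$ has the class of $x_m$. So each application
discards a possibly empty prefix of $W$ and reads the next letter. It removes that
letter unless the rule is \eqref{grow}, and it appends one letter. The word $W$
has at most one letter of class $\#$. If that letter is discarded, \eqref{grow}
is never used again.

We claim that always $|W|\le S$. Otherwise, consider the first application of
\eqref{grow} that takes $|W|$ from $S$ to $S+1$. Go back to just after the
previous application of \eqref{grow}, or to the start if there is none. From then
on $|W|=S$, and nothing is discarded.

Just after that previous application, $W$ consists of $S-2$ cells, the letter of
class $\#$, and a zero cell in state $\mathsf{reset}$. The next $S-1$
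applications turn it into $S-1$ zero cells followed by $\#$ in state $q_0$. The
initial $W$ has this form too. From there each pass executes one instruction of
$M$ correctly. No increment ever lacks a free cell, so the state $\mathsf{grow}$
is not reached. This contradiction proves the claim.

Every index in a configuration is at least the last index read. So a configuration
has at most $S+1$ indices, and at most $2(S+1)$ runs of equal letters. If it is
longer than $8(S+1)$, it contains some $a^5$. Hence the configurations of length
at most $8(S+1)$, together with the words of length at most $6$ in the sets $L_a$,
form a finite rewriting.

Thus $(\T,Q)$ is rewritable iff $M$ halts. \qed

\medskip
For trees, we leave open the exact complexity, rule bodies with repeated
variables, and databases restricted to a part of the signature.

\end{document}
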